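\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\GE}{GE}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\e}{\mathrm{e}}

\title[Short proofs of the generalization bounds]{Outperformance Inverse
Optimization: Short Proofs of the Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Outperformance inverse optimization looks for a linear objective whose optimal
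solutions are at least as good as an agent's actions in each coordinate.
Kitaoka (2026) bounded the generalization error of all weights consistent with
the observations, and gave a lower bound that matches up to logarithmic
factors. We give short, self-contained proofs of both bounds, with the original
constants. The upper bound follows from one double count and the fact that a
linear system in $d$ unknowns has rank at most $d$. It needs no concentration
inequality, no Sauer--Shelah lemma, and no induction on hyperplane
arrangements. For the lower bound, one explicit polynomial replaces the theory
of scenario programs.
\end{abstract}

\maketitle

\section{Introduction}

An optimization model of a decision process needs an objective function, and
often the only evidence about that function is a record of past decisions.
Inverse optimization \citep{ahuja} recovers an objective under which the
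recorded decisions are optimal. When those decisions are imperfect, one may
prefer an objective that improves on them. To this end, \citet{kitaoka}
introduced outperformance inverse optimization, in which the learned weight
should produce an optimal solution that dominates the recorded action
coordinatewise.

The main theorem of that paper says that this property carries over to new
states. Given $N$ observations in dimension $d$, with probability at least
$1-\beta$, \emph{every} weight that has a unique and dominating optimal
solution on each observation fails at a new state with probability at most
\[
  \frac{2}{N}\left(d\log_2\frac{2\e N\kappa^2}{d}+\log_2\frac{2}{\beta}\right).
\]
Here $\kappa$ bounds the number of solutions that the optimization oracle can
return at one state. A companion lower bound shows that only logarithmic
factors can be lost.

We reprove both results at full strength. Our two contributions are the
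following.

\textbf{Upper bound}\ \ We count the sets of sample points on which a weight
can fail by encoding each such set with $d$ linear equations. Ties between
solutions need no separate treatment. A double count in the manner of
\citet{bct} then turns this number into the tail bound
(Theorem~\ref{thm:upper}).

\textbf{Lower bound}\ \ We give an instance in which a weight is a polynomial
on $[0,1]$ and succeeds exactly where the polynomial is positive. A consistent
weight with large error is obtained by placing the roots in the longest gaps of
the sample (Theorem~\ref{thm:lower}). The same weight shows that the factor
$\log N$ in the upper bound is necessary (Remark~\ref{rem:log}).

\section{Related work}

\paragraph{Generalization in inverse optimization}
\citet{fatemi} obtained tight $O(d/N)$ bounds for particular estimators when
the actions are optimal, using the scenario theory of \citet{campi}. The only
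earlier proofs we know of the two theorems treated here are those of
\citet[Appendix~G]{kitaoka}. For the upper bound, that paper counts the regions
of a hyperplane arrangement by induction, reaches the lower-dimensional cells
by doubling each hyperplane, and estimates the resulting binomial sum. It then
applies the classical double-sample argument \citep{vc71,blumer}, which
consists of Chebyshev's inequality followed by an analysis of random swaps. For
the lower bound, it quotes the exact violation law of \citet{campi} and a
result of \citet{fatemi} on the support constraints of a random linear program,
and removes ties by a limiting argument.

\paragraph{Double counting for $\varepsilon$-nets}
\citet[proof of Theorem~6; see also Theorem~8]{bct} proved an
$\varepsilon$-net theorem for partial concept classes by asking a second sample
to fall \emph{entirely} inside the set missed by the first, and comparing the
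resulting count with the Sauer--Shelah lemma. See also
\citet[Lemma~4.1]{ahmw}. Our probabilistic step is their double count, used
with one fixed size of the second sample.

\paragraph{Sample compression}
Describing a least-norm separator by a few tight constraints is the idea behind
support vectors \citep{vc74} and a basic example of sample compression
\citep{lw}. \citet{daniely} used a least-norm compression scheme for predictors
defined by a linear argmax. Such arguments usually bound the error of the one
estimator that is compressed. We use the idea to count the error sets of all
weights.

\paragraph{Position of this paper}
The two devices in our upper bound are thus known separately. Our point is that
together they prove the theorem outright, constants included, and remove all
the steps of the original proof listed above. One could also shorten that proof
on the page by quoting an $\varepsilon$-net theorem and the Sauer--Shelah bound
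for halfspaces, but the work would then lie in the quoted results. Our proofs
of the two theorems use only basic linear algebra and probability, and the
separation of a point from a polytope.

\section{Problem setting}

We use the model and notation of \citet{kitaoka}. Each state $s$ in a set
$\mathcal{S}$ has a nonempty feasible region $\X(s)\subseteq\R^d$. For every
$\theta\in\R^d$, an oracle returns a solution of the forward problem,
\[
  x^*(\theta,s)\in\argmax_{y\in\X(s)}\langle\theta,y\rangle .
\]
Let $\Y(s)\subseteq\X(s)$ collect its possible outputs at $s$ as $\theta$
ranges over $\R^d$. The learner picks a weight from a set
$\Theta\subseteq\R^d$. A vector $v$ \emph{dominates} $x$ if $v\ge x$
coordinatewise. We write $e_1,\dots,e_d$ for the standard basis and
$\Delta^{d-1}$ for the probability simplex.

The following conditions are those of \citet[Assumption~4.2]{kitaoka}. Our
upper bound does not need them, but the instance in the lower bound has to
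satisfy them.

\begin{assumption}\label{as:model}
\leavevmode
\begin{description}
  \item[(1)] $\Theta$ is a nonempty polytope contained in
  $\R^d_{\ge0}\setminus\{0\}$.
  \item[(2)] The sets $\X(s)$ lie in a common bounded set, and each is a union
  of finitely many nonempty polytopes.
  \item[(3)] Every output of the oracle is a vertex of one of these polytopes.
  The same holds for the problem with an added constraint $y\ge x$, where
  $x\in\X(s)$, and the polytopes cut by that constraint.
\end{description}
\end{assumption}

\section{Generalization error analysis}

This section states the two bounds and explains the idea behind each. Complete
proofs are in Appendix~\ref{app:proofs}.

Let $\mathcal{P}$ be a distribution of pairs $(s,x)$, where $x\in\X(s)$ is the
agent's action. The observations $(s^1,x^1),\dots,(s^N,x^N)$ are independent
draws from $\mathcal{P}$. As in \citet{kitaoka}, all events below are assumed
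to be measurable.

\begin{assumption}\label{as:gen}
\leavevmode
\begin{description}
  \item[(1)] The essential supremum $\kappa$ of $|\Y(s)|$ is finite and at
  least $2$.
  \item[(2)] (Realizability) Under some $\theta^*\in\Theta$, for
  $\mathcal{P}$-almost every $(s,x)$, the forward problem has exactly one
  optimal solution, and it dominates $x$.
\end{description}
\end{assumption}

\begin{definition}
A weight $\theta\in\R^d$ \emph{succeeds} at $(s,x)$ if
$\langle\theta,\cdot\rangle$ has exactly one maximizer over $\X(s)$ and this
maximizer dominates $x$. Otherwise it \emph{fails} there. Its
\emph{generalization error} $\GE(\theta)$ is the probability that it fails at
$(s,x)\sim\mathcal{P}$. It is \emph{consistent} if it succeeds at all $N$
observations.
\end{definition}

\begin{theorem}[{\citealp[Theorem~6.3]{kitaoka}}]\label{thm:upper}
Let Assumption~\ref{as:gen}(1) hold, and let $N\ge d$ and $\beta\in(0,1)$.
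With probability at least $1-\beta$, all consistent weights $\theta\in\Theta$
simultaneously satisfy
\begin{equation}\label{eq:upper}
  \GE(\theta)\le
  \frac{2}{N}\left(d\log_2\frac{2\e N\kappa^2}{d}+\log_2\frac{2}{\beta}\right).
\end{equation}
\end{theorem}

The idea is as follows. A consistent weight with error above $\varepsilon$
fails at all of $k$ further draws with probability at least $\varepsilon^k$.
In that case, the set of its failures among the $N+k$ draws is exactly the last
$k$. By symmetry, each of the $\binom{N+k}{k}$ subsets of size $k$ is equally
likely to be the set of failures of some weight. But every such set is
described by $d$ equations from a list of at most $2(N+k)\kappa^2$. Hence
\[
  \mathbb{P}\bigl(\text{some consistent $\theta\in\Theta$ has }
  \GE(\theta)>\varepsilon\bigr)\cdot\varepsilon^k\binom{N+k}{k}
  \le\binom{2(N+k)\kappa^2}{d},
\]
and the theorem is the case $k\approx\varepsilon N/2$.

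\begin{theorem}[{\citealp[Theorem~6.5]{kitaoka}}]\label{thm:lower}
Let $d_0\ge2$ be an integer and $d=2d_0+1$. There is an instance with
$\Theta=\Delta^{d-1}$ and $\kappa=3$ that satisfies
Assumptions~\ref{as:model} and~\ref{as:gen} and has the following property.
Whenever $\beta\in(0,1/2]$ and $N\ge\max\{d_0,\ln(1/\beta)\}$, one can choose
from the observations a consistent weight $\hat\theta^N\in\Theta$ such that
\[
  \mathbb{P}\left(\GE(\hat\theta^N)>\frac{d_0+\ln(1/\beta)}{4N}\right)\ge\beta .
\]
\end{theorem}

In our instance, a weight can be made to fail on any $d_0$ disjoint closed
subintervals of $(0,1)$ and nowhere else. The term $d_0$ comes from the total
length of the $d_0$ longest gaps between the observed states. The term
$\ln(1/\beta)$ comes from the chance that the first gap is long.

\section{Conclusion}

We proved the upper bound on the generalization error of outperformance inverse
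optimization by a double count and a rank argument, and the lower bound by
writing down a polynomial. The latter also shows that a bound valid for all
consistent weights must contain a factor $\log N$. Our arguments do not address
the question of \citet{kitaoka} whether a particular estimator can avoid the
logarithmic factors.

\appendix

\section{Proofs of the two bounds}\label{app:proofs}

\subsection{Preliminaries}

Success depends only on how a weight orders the finite set $\Y(s)$.

\begin{lemma}\label{lem:order}
Let $\Y(s)$ be finite, and let $\theta,w\in\R^d$ satisfy
\[
  \langle\theta,u-v\rangle>0\iff\langle w,u-v\rangle>0
  \qquad\text{for all }u,v\in\Y(s).
\]
Then $\theta$ succeeds at $(s,x)$ if and only if $w$ does.
\end{lemma}

\begin{proof}
We have $\X(s)\subseteq\Conv\Y(s)$, since otherwise some linear function would
be larger at a feasible point than at every output of the oracle. So a unique
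maximizer over $\Y(s)$ is also the unique maximizer over $\X(s)$. Conversely, a
unique maximizer over $\X(s)$ is returned by the oracle, and so is the unique
maximizer over $\Y(s)$. Finally, $\theta$ and $w$ have the same maximizers over
$\Y(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Given pairs $(s^1,x^1),\dots,(s^m,x^m)$, let
\[
  \Err(\theta):=\{n\le m\mid\theta\text{ fails at }(s^n,x^n)\}.
\]

\begin{lemma}\label{lem:count}
If $m\ge d$ and $|\Y(s^n)|\le\kappa$ for all $n\le m$, then $\Err(\theta)$
takes at most $\binom{2m\kappa^2}{d}$ values as $\theta$ ranges over $\R^d$.
\end{lemma}

\begin{proof}
Fix $\theta$. For each $n\le m$ and each ordered pair $u,v\in\Y(s^n)$, with
$u=v$ allowed, impose one constraint on an unknown $w\in\R^d$:
\[
  \langle w,u-v\rangle\ge1\quad\text{if }\langle\theta,u-v\rangle>0,
  \qquad\qquad
  \langle w,u-v\rangle\le0\quad\text{otherwise}.
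\]
The solution set is closed and contains a large positive multiple of $\theta$,
so it has a point $w^*$ of least Euclidean norm. By Lemma~\ref{lem:order},
$\Err(w^*)=\Err(\theta)$.

Turn the constraints that are tight at $w^*$ into equations, and let $W$ be the
affine space they define. Points of $W$ near $w^*$ still satisfy the other
constraints, so $w^*$ is a local minimizer of the norm on $W$. Hence $w^*$ is
the orthogonal projection of the origin onto $W$. The equations have rank at
most $d$, and there are at least $m\ge d$ of them, because the constraints with
$u=v$ are tight. So some $d$ of them already define $W$, and therefore
determine $w^*$ and $\Err(\theta)$.

These $d$ equations are entries of the list
\[
  \langle w,u-v\rangle=c\qquad(n\le m,\quad u,v\in\Y(s^n),\quad c\in\{0,1\}),
\]
which does not depend on $\theta$ and has length at most $2m\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
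Put
\[
  \lambda:=d\log_2\frac{2\e N\kappa^2}{d}+\log_2\frac1\beta,
  \qquad k:=\lceil\lambda\rceil,\qquad m:=N+k .
\]
The right-hand side of \eqref{eq:upper} is $\varepsilon:=2(\lambda+1)/N$, and
we may assume $\varepsilon<1$. Since $N\ge d$ gives $\lambda\ge d$, we have
$d\le k\le\varepsilon N/2$ and $m\le2N$. Let $\mathcal{E}$ be the event that
some consistent $\theta\in\Theta$ has $\GE(\theta)>\varepsilon$. We show that
$\mathbb{P}(\mathcal{E})\le\beta$.

\emph{Step 1 (double counting)}: Extend the observations by $k$ further
independent draws from $\mathcal{P}$. For a $k$-element set
$J\subseteq\{1,\dots,m\}$, let $A_J$ be the event that $\Err(\theta)=J$ for
some $\theta\in\Theta$. Fix observations in $\mathcal{E}$, and a consistent
$\theta$ with $\GE(\theta)>\varepsilon$. This weight fails at all $k$ new draws
with probability $\GE(\theta)^k\ge\varepsilon^k$. Integrating over the
observations gives
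\[
  \mathbb{P}(A_{\{N+1,\dots,m\}})\ge\varepsilon^k\,\mathbb{P}(\mathcal{E}).
\]
The $m$ draws are i.i.d., so all the events $A_J$ have the same probability. By
Lemma~\ref{lem:count}, almost surely at most $\binom{2m\kappa^2}{d}$ of them
occur. Therefore
\[
  \binom{m}{k}\varepsilon^k\,\mathbb{P}(\mathcal{E})
  \le\sum_{J}\mathbb{P}(A_J)\le\binom{2m\kappa^2}{d}.
\]

\emph{Step 2 (evaluation)}: We have
$\binom{2m\kappa^2}{d}\le(2m\kappa^2)^d/d!$, $\binom{m}{k}\ge N^k/k!$, and
$k!/d!\le k^{k-d}$. Hence
\[
  \mathbb{P}(\mathcal{E})
  \le\left(\frac{2m\kappa^2}{k}\right)^{d}\left(\frac{k}{\varepsilon N}\right)^{k}
  \le\left(\frac{4N\kappa^2}{d}\right)^{d}2^{-\lambda}
  =\left(\frac{2}{\e}\right)^{d}\beta\le\beta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The instance uses the moment curve, with a linear function specified through
the roots of a polynomial, as in the study of cyclic polytopes \citep{gale}.
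Let $s$ be uniform on $\mathcal{S}:=[0,1]$, let $\Theta:=\Delta^{d-1}$, and put
\[
  \varphi(s):=\bigl(1,-s,(-s)^2,\dots,(-s)^{d-1}\bigr),
  \qquad
  \X(s):=\{\varphi(s),\,0,\,-e_d\}.
\]
The agent's action at $s$ is $\varphi(s)$. The point $-e_d$ is included only to
make $\kappa$ equal to $3$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1 (the instance)}: Each $\X(s)$ is a union of three singletons in
$[-1,1]^d$, so Assumption~\ref{as:model} holds. The three points are affinely
independent, so each is the unique maximizer of some linear function, and
$\kappa=3$. Only $\varphi(s)$ dominates the action, as the first coordinate
shows. For $\theta\in\Theta$, the larger of the objective values of the other
two points is $0$. Thus
\begin{equation}\label{eq:positive}
  \theta\in\Theta\text{ succeeds at }(s,\varphi(s))
  \iff\langle\theta,\varphi(s)\rangle>0 .
\end{equation}
In particular, $\theta^*=e_1$ always succeeds, and Assumption~\ref{as:gen}
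holds.

\emph{Step 2 (the weight)}: Almost surely, the observed states cut $[0,1]$ into
$N+1$ gaps of positive length; otherwise take $\hat\theta^N=e_1$. Select the
$d_0$ longest gaps, breaking ties from the left, and let $\Lambda$ be their
total length. Let $[a_j,b_j]$ be the middle nine tenths of the $j$th selected
gap, and set
\[
  q(s):=\prod_{j=1}^{d_0}(a_j-s)(b_j-s).
\]
As a polynomial in $-s$, this has degree $2d_0=d-1$ and positive coefficients.
Dividing the coefficients by their sum gives $\hat\theta^N\in\Delta^{d-1}$ such
that $\langle\hat\theta^N,\varphi(s)\rangle$ is a positive multiple of $q(s)$.
The intervals $[a_j,b_j]$ are disjoint, so $q\le0$ exactly on their union,
which contains no observed state. By \eqref{eq:positive}, $\hat\theta^N$ is
consistent and $\GE(\hat\theta^N)=\frac{9}{10}\Lambda$.

\emph{Step 3 (the gaps)}: Since $N\ge2$, we have
$\Lambda\ge d_0/(N+1)\ge\frac35\,d_0/N$. Put $t:=\ln(1/\beta)/N\in(0,1]$. With
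probability $\e^{-tN}=\beta$, all observed states exceed $1-\e^{-t}$. Then the
first gap, and hence $\Lambda$, is at least
$1-\e^{-t}\ge(1-\e^{-1})t\ge\frac35\,t$, by concavity. On this event,
\[
  \GE(\hat\theta^N)\ge\frac{27}{50}\cdot\frac{\max\{d_0,\ln(1/\beta)\}}{N}
  >\frac{d_0+\ln(1/\beta)}{4N}.\qedhere
\]
\end{proof}

\begin{remark}[The factor $\log N$ is necessary]\label{rem:log}
The $j$th longest of the $N+1$ gaps cut from $[0,1]$ by $N$ independent uniform
points has expected length $\frac1{N+1}\sum_{i=j}^{N+1}\frac1i$
\citep[see, e.g.,][]{holst}. The weight of Step~2, which does not depend on
$\beta$, therefore satisfies
\[
  \mathbb{E}\,\GE(\hat\theta^N)\ge
  \frac{9}{10}\cdot\frac{d_0}{N+1}\,\ln\frac{N+2}{d_0}.
\]
If the right-hand side of \eqref{eq:upper} could be replaced by
$C(d+\ln(1/\beta))/N$ with $C$ independent of $N$ and $\beta$, integrating the
tail would give $\mathbb{E}\,\GE(\hat\theta^N)\le C(d+1)/N$. This is false for
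large $N$. The analogous fact for arbitrary consistent classifiers is well
known; see \citet{auer}.
\end{remark}

\end{document}
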